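# Community Inference With Hidden Nodes: A Short Deterministic Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wai, Eldar, Ozdaglar and Scaglione proposed a Nyström based algorithm that finds the communities of a graph from low-pass signals recorded on a random subset of its nodes. Their main theorem bounds the K-means suboptimality of its output. This paper gives a short proof of that theorem, using no concentration inequality, Nyström approximation theorem or sin Θ theorem. The resulting bound has explicit constants and holds for every set of observed nodes. It implies the original bound with the same failure probability. We also treat the companion theorem on blind inference, which fails as printed and holds once a condition number is inserted.**

***Index Terms*—Community detection, graph signal processing, hidden nodes, Nyström extension.**

## I. Introduction

Measurements on a network are often easier to obtain than its edges, and they seldom cover every node. When the measurements come from a low-pass graph filter, their covariance carries information about the eigenvectors used in spectral clustering. Wai, Eldar, Ozdaglar and Scaglione [1] exploited this in the presence of hidden nodes, extending the fully observed setting of [2]. Their *Task A* is to cluster the observed nodes from the signals alone. Their *Task B* is to cluster all nodes, given also the edges between observed and hidden nodes. We regard their end-to-end guarantee for Task B, [1, Theorem 2], as the main theorem.

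Its proof takes the usual route for Nyström methods [3]–[5], which is to approximate a matrix and then convert the matrix error into an eigenspace error. Two auxiliary $N\times N$ Nyström matrices are compared block by block. The argument invokes a sampling bound from [4], which rests on a matrix Chernoff inequality. It also uses the Davis–Kahan theorem twice, a variant of Wedin's theorem, and the Schur product theorem. Recent work on subsampled eigenspaces [6] likewise combines matrix concentration with a sin Θ theorem. We know of no other proof of [1, Theorem 2].

Our starting point is that the bound in [1] contains the $K$th smallest eigenvalue of the observed block of the Laplacian. This number already limits the mass that the low-frequency eigenvectors can place on hidden nodes. Concentration is therefore unnecessary, and the extension error can be read directly from the eigenvector equation. We obtain the following results.

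- *(Task A)* We give a counterexample to [1, Theorem 1] as printed, and prove a corrected version.
- *(Task B)* We prove a deterministic bound that implies [1, Theorem 2]. It needs no uniform sampling, coherence condition or covariance gap. The proof consists of Appendices A, B and D, and uses no result of [1].

Several ingredients have precedents. Lemma 1 is the K-means comparison of [7], also used in [1], [2], written with the projector distance of [8]. Proposition 1 adapts the projection error argument found in [9, Theorem 2]. The eigenvector equation is used in [1] to motivate the algorithm, but not to analyze it. Our lower bound on the hidden block of the Laplacian is a case of Aronszajn's inequality [10, (1)]. We prove each of these in the form needed.

Section II fixes the model, Sections III and IV treat the two tasks, and Section V gives two examples.

We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. The $i$th largest singular value is $\sigma_i(\cdot)$, taken as zero beyond the dimension. We use three textbook consequences of the min–max principle [11, Ch. III]:

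- Weyl's inequality: $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|$.
- Monotonicity: if $X\preceq Y$, each ordered eigenvalue of $X$ is at most the corresponding one of $Y$.
- Interlacing: the $k$th smallest eigenvalue of a symmetric matrix is at most that of any principal submatrix of order at least $k$.

## II. Signal and Graph Model

This section recalls the setting of [1].

### A. Graph and Communities

A connected undirected graph on $N$ nodes has nonnegative weight matrix $A$ and degree matrix $D$. Put $A^{\sf norm}=D^{-1/2}AD^{-1/2}$. The normalized Laplacian is $L=I-A^{\sf norm}=V\Lambda V^\top$, with $V$ orthogonal and eigenvalues $0=\lambda_1<\dots<\lambda_N\le2$. Fix $K<N$. Write $V=(V_K\ V_\perp)$ and $\Lambda_K=\mathrm{Diag}(\lambda_1,\dots,\lambda_K)$.

A partition $\mathcal C$ always has $K$ nonempty parts. Let the columns of $X_{\mathcal C}$ be their indicator vectors, scaled to unit length. Multiplication by $X_{\mathcal C}X_{\mathcal C}^\top$ replaces each row of a matrix $Z$ by the mean over its part. The K-means objective is thus

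$$F(\mathcal C;Z)=\|(I-X_{\mathcal C}X_{\mathcal C}^\top)Z\|_{\rm F}^2. \tag{1}$$

A partition is *$(1+\epsilon)$ optimal for $Z$* if it minimizes (1) up to a factor $1+\epsilon$. The reference communities attain $F^\star=\min_{\mathcal C}F(\mathcal C;V_K)$.

### B. Graph Signals

The signals are $y^{(\ell)}=\mathcal Hx^{(\ell)}+w^{(\ell)}$ for $\ell=1,\dots,m$. Here $\mathcal H$ is a graph filter, $w^{(\ell)}$ is noise, and the excitation $x^{(\ell)}$ has mean zero and covariance $BB^\top$.

*Assumption 1: The filter is $\mathcal H=V\Sigma U^\top$, where $U=(U_K\ U_\perp)$ is square, $\Sigma=\mathrm{Diag}(\Sigma_K,\Sigma_\perp)$ is diagonal and nonnegative, and $\eta_K:=\|\Sigma_\perp\|/\sigma_K(\Sigma_K)<1$.*

*Assumption 2: The matrix $U_K^\top B$ has rank $K$.*

These are Assumption 1 and the first half of Assumption 2 in [1]. Define

$$\kappa=\frac{\|U_\perp^\top B\|}{\sigma_K(U_K^\top B)},\qquad \beta=\sigma_K(\mathcal HB)^2.$$

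Neither depends on which nodes are observed. Separating low and high frequencies gives

$$\mathcal HB=V_KM+J,\qquad M=\Sigma_KU_K^\top B,\quad J=V_\perp\Sigma_\perp U_\perp^\top B. \tag{2}$$

We have $\sigma_K(M)\ge\sigma_K(\Sigma_K)\sigma_K(U_K^\top B)>0$ and $(\mathcal HB)^\top\mathcal HB=M^\top M+J^\top J$. Hence

$$\|J\|\le\kappa\eta_K\,\sigma_K(M),\qquad 0<\beta\le(1+\kappa^2\eta_K^2)\,\sigma_K(M)^2. \tag{3}$$

### C. Hidden Nodes

The signals are recorded on a set $V_{\sf obs}$ of $n\ge K$ nodes, whose rows are selected by $E\in\{0,1\}^{n\times N}$. Listing these nodes first, write

$$L=\begin{pmatrix}L_{\sf o,o}&-A^{\sf norm}_{\sf o,h}\\-A^{\sf norm}_{\sf h,o}&L_{\sf h,h}\end{pmatrix},\qquad V_K=\begin{pmatrix}V_{\sf o}\\V_{\sf h}\end{pmatrix}.$$

Let $\delta$ be the $K$th smallest eigenvalue of $L_{\sf o,o}$, and put $Y=E\mathcal HB$. The noiseless covariance, the sample covariance and their distance are

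$$\overline C=YY^\top,\qquad \widehat C=\frac1m\sum_{\ell=1}^mEy^{(\ell)}(Ey^{(\ell)})^\top,\qquad e=\|\widehat C-\overline C\|.$$

The covariance gap is $\rho_{\sf gap}=\sigma_K(\overline C)-\sigma_{K+1}(\overline C)-e$. (An index is misprinted in [1, (23)], making that expression nonpositive. We use the intended definition, as in [2].)

## III. Blind Community Inference

This section treats Task A and states the two tools shared by both tasks.

### A. Blind Inference Method

**Algorithm 1 [1].** Let $\widehat Q\in\mathbb R^{n\times K}$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $\widehat C$. Return a partition $\widehat{\mathcal C}_{\sf obs}$ that is $(1+\epsilon)$ optimal for $\widehat Q$.

### B. Performance Analysis

For matrices $X,Z$ of equal size with $K$ orthonormal columns, put $d(X,Z)=\|(I-XX^\top)Z\|_{\rm F}$. The first tool reduces clustering to subspace estimation.

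*Lemma 1: Let $Z,\widehat Z$ be such matrices, and let $\widehat{\mathcal C}$ be $(1+\epsilon)$ optimal for $\widehat Z$. For every partition $\mathcal C$,*

$$\sqrt{F(\widehat{\mathcal C};Z)}\le\sqrt{(1+\epsilon)F(\mathcal C;Z)}+(2+\epsilon)\,d(\widehat Z,Z).$$

See Appendix A. The second tool bounds the part of the signal subspace that $\widehat Q$ misses. Write $\Pi=I-\widehat Q\widehat Q^\top$.

*Proposition 1: Suppose $Y=ZS+W$, where $Z\in\mathbb R^{n\times K}$ and $S$ both have rank $K$, and $\|W\|\le t\,\sigma_K(S)$. Then*

$$\|\Pi Z\|\le t+\frac{2}{\sigma_K(Z)}\left(t^2+\frac{2e}{\sigma_K(S)^2}\right). \tag{4}$$

See Appendix B. Together these give the guarantee for Task A.

*Theorem 1: Let Assumptions 1 and 2 hold. Suppose $V_{\sf o}$ has rank $K$, with economy QR decomposition $V_{\sf o}=QR$. Put $\chi=\|R\|/\sigma_K(R)$ and $F_{\sf o}^\star=\min_{\mathcal C}F(\mathcal C;V_{\sf o})$. Then*

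$$\sqrt{F(\widehat{\mathcal C}_{\sf obs};V_{\sf o})}-\chi\sqrt{(1+\epsilon)F^\star_{\sf o}}\le(2+\epsilon)\|R\|\,d(\widehat Q,Q). \tag{5}$$

*If also $\rho_{\sf gap}>0$, then*

$$d(\widehat Q,Q)\le\sqrt K\left(\frac{3\kappa\eta_K}{\sigma_K(R)}+\frac{16e}{\rho_{\sf gap}}\right). \tag{6}$$

See Appendix C. The statement of [1, Theorem 1] is (5) without $\chi$ and with the right side multiplied by $\sqrt2$. Section V-A shows that this statement is false. Bound (6) has the form of [1, Proposition 1], with different constants.

## IV. Nyström Based Semi-Blind Community Inference

We now turn to Task B and the main theorem.

### A. Semi-Blind Inference Method

Fix $c\in[\lambda_N,2]$, denoted $\mathrm c_L$ in [1], and define the extension operator

$$T=\begin{pmatrix}I\\c^{-1}A^{\sf norm}_{\sf h,o}\end{pmatrix}.$$

**Algorithm 2 [1].** Compute $\widehat Q$ as in Algorithm 1. Let $\widehat V$ be an orthonormal basis for the range of $T\widehat Q$, which has dimension $K$. Return a partition $\widehat{\mathcal C}$ that is $(1+\epsilon)$ optimal for $\widehat V$.

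### B. Performance Analysis

The quantity to be bounded is

$$\mathcal E=\sqrt{F(\widehat{\mathcal C};V_K)}-\sqrt{(1+\epsilon)F^\star}.$$

In [1], the full signals are fixed and $V_{\sf obs}$ is uniformly random. For $\Delta\in(0,1)$, define

$$\tilde\delta=\inf\{x:\mathbb P(\delta\le x)\ge1-\Delta\},\qquad \tilde\rho=\sup\{x:\mathbb P(\rho_{\sf gap}\ge x)\ge1-\Delta\}.$$

Besides Assumptions 1 and 2, [1, Theorem 2] requires $\rho_{\sf gap}>0$, $\tilde\rho>0$ and $n\ge8\mu K\log(3K/\Delta)$, where $\mu$ is $N/K$ times the largest row norm of $V_K$. It asserts that, with probability at least $1-\Delta$,

$$\mathcal E\le\frac{2+\epsilon}{c-\lambda_K}\,\mathcal O\!\left(\tilde\delta+\sqrt K\Big(\eta_K+\frac e{\tilde\rho}\Big)+\Big(1+\sqrt{\tfrac{2N}n}\Big)(c-\lambda_{K+1})\right). \tag{7}$$

The implied constant there absorbs the factor $\sqrt{2K}$ of [1, (57)]. It also absorbs the factors of [1, (24)], which involve $\|U_\perp^\top B\|$ and $1/\sigma_K(V_{\sf o}U_K^\top B)$.

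We prove the following deterministic statement.

*Theorem 2: Let Assumptions 1 and 2 hold, and let $V_{\sf obs}$ be any set of at least $K$ nodes. Put*

$$h=\|V_{\sf h}\|\le1,\qquad \theta=\frac{\delta+c-\lambda_{K+1}}{c}.$$

*Then $h^2\le\theta$, and Algorithm 2 satisfies*

$$\mathcal E\le(2+\epsilon)\sqrt K\left(2h\theta+6\kappa\eta_K+\frac{16e}{\beta}\right). \tag{8}$$

*Consequently, for any distribution of $V_{\sf obs}$ with $\tilde\rho>0$, with probability at least $1-\Delta$,*

$$\mathcal E\le\frac{(2+\epsilon)\sqrt K}{c-\lambda_K}\left(2\tilde\delta+12\kappa\eta_K+\frac{32e}{\tilde\rho}+2(c-\lambda_{K+1})\right). \tag{9}$$

See Appendix D.

Inequality (9) gives (7) with implied constant $\max\{2\sqrt K,12\kappa,32\}$. This introduces no new dependence, since $\kappa\le\|U_\perp^\top B\|/\sigma_K(V_{\sf o}U_K^\top B)$. Section V-B shows that the constant in (7) must grow at least as $\sqrt K$.

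The term $\sqrt{2N/n}$ and the coherence condition on $n$ have disappeared. Moreover, the extension error $2h\theta$ in (8) is at most $2\theta^{3/2}$, and it vanishes when no node is hidden.

## V. Examples

The two examples below concern the form of the statements, and no proof depends on them. Both use *ideal data*: $\mathcal H=V_KV_K^\top$, $B=I$, no noise, and $m=N$ excitations equal to $\sqrt N$ times the standard basis vectors. Then $\widehat C=\overline C=V_{\sf o}V_{\sf o}^\top$ and $\eta_K=e=0$. If $V_{\sf o}$ has rank $K$, then $\rho_{\sf gap}>0$ and $\widehat Q\widehat Q^\top=QQ^\top$. We take $\epsilon=0$.

### A. The Condition Number in Task A

Take the path on nine nodes, with $K=2$ and $V_{\sf obs}=\{1,2,3\}$. For $0\le k\le8$, the eigenvalue $1-\cos(k\pi/8)$ has an eigenvector with entries $\sqrt{D_{ii}}\cos(k(i-1)\pi/8)$. With $a=2\cos(\pi/8)$, this gives

$$V_{\sf o}=\frac14\begin{pmatrix}1&\sqrt2\\\sqrt2&a\\\sqrt2&\sqrt2\end{pmatrix}.$$

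A partition of three points into two parts merges one pair, at a cost of half their squared distance. The rows of $V_{\sf o}$ form a right triangle whose hypotenuse joins rows 1 and 2. Merging that pair therefore costs at least $2F^\star_{\sf o}>0$.

The kernel of $V_{\sf o}^\top$ is spanned by $u=(\sqrt2,-1-b,b)^\top$, where $b=(2-a)/(a-\sqrt2)\in(0,1)$. Thus $QQ^\top=I-uu^\top/\|u\|^2$, and merging rows $i,j$ of $\widehat Q$ costs $1-(u_i-u_j)^2/(2\|u\|^2)$. Since $u_2<u_3<u_1$, Algorithm 1 merges nodes 1 and 2. The left side of [1, (25)] is then positive, while its right side is zero.

### B. The Factor $\sqrt K$ in Task B

Fix $K\ge5$, $c=2$ and $\Delta=1/2$. Begin with $K$ disjoint cliques of size $q$, a multiple of 9, and observe $n=N/9$ nodes uniformly at random. The normalized clique indicators form $V_K$, so $F^\star=0$.

As $q\to\infty$, the observed fraction of each clique tends to $1/9$ in probability. Up to a rotation of the columns, column $k$ of $\widehat V$ is supported on clique $k$. It is proportional to $1$ on the observed nodes and to $1/18+o(1)$ on the hidden ones. Its squared inner product with column $k$ of $V_K$ tends to $169/747<1/4$, and its squared norm on hidden nodes tends to $2/83$.

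Form a partition from the observed portions of $K-1$ cliques and one part containing all remaining nodes. Using zero as the center of the last part shows that its cost for $\widehat V$ is at most $1+2(K-1)/83+o(1)<K/4$. By the triangle inequality for $d$ (Appendix A), with probability tending to one,

$$\mathcal E\ge d(\widehat V,V_K)-\sqrt{F(\widehat{\mathcal C};\widehat V)}>\frac{\sqrt3-1}{2}\sqrt K>\frac{\sqrt K}{3}.$$

The condition on $n$ in [1] holds for large $q$, because the rows of $V_K$ have norm $q^{-1/2}$. Fix such a $q$ and add small generic positive weights between all nodes. The graph becomes connected. Its eigenvalues become simple, since their discriminant is a rational function of the weights that is nonzero for a path.

By continuity, $\mathcal E>\sqrt K/3$ and $\rho_{\sf gap}>0$ still hold with probability above $3/4$. The right side of (7), without its implied constant, is below 13. That constant is therefore at least $\sqrt K/39$.

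## VI. Conclusion

The semi-blind guarantee of [1] follows from a deterministic inequality. One eigenvalue of the observed Laplacian block controls both the hidden mass of the eigenvectors and the terms that the Nyström extension discards. Randomness enters only when this eigenvalue is replaced by its quantile.

## Appendix A: Proof of Lemma 1

Expanding the squares gives

$$d(X,Z)^2=K-\|X^\top Z\|_{\rm F}^2=\tfrac12\|XX^\top-ZZ^\top\|_{\rm F}^2.$$

So $d$ is symmetric and obeys the triangle inequality. By (1), $\sqrt{F(\mathcal C;Z)}=d(X_{\mathcal C},Z)$. Therefore

$$\begin{aligned}d(X_{\widehat{\mathcal C}},Z)&\le\sqrt{1+\epsilon}\;d(X_{\mathcal C},\widehat Z)+d(\widehat Z,Z)\\&\le\sqrt{1+\epsilon}\;d(X_{\mathcal C},Z)+(2+\epsilon)\,d(\widehat Z,Z).\qquad\blacksquare\end{aligned}$$

## Appendix B: Proof of Proposition 1

Dividing $Y,S,W$ by $\sigma_K(S)$, and $\widehat C,e$ by its square, we may assume $\sigma_K(S)=1$. Put $r=t^2+2e$.

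Since $ZS$ has rank $K$, Weyl's inequality gives $\sigma_{K+1}(Y)\le t$, and then $\|\Pi\widehat C\|=\sigma_{K+1}(\widehat C)\le t^2+e$. Hence $\|\Pi Y\|^2\le\|\Pi YY^\top\|\le r$. Using $ZS=Y-W$, we obtain

$$\sigma_K(Z)\,\|\Pi YS^\top\|\le\|\Pi Y(Y-W)^\top\|\le r+t\sqrt r\le2r.$$

Finally, $Z=(Y-W)S^\top(SS^\top)^{-1}$, where $(SS^\top)^{-1}$ and $S^\top(SS^\top)^{-1}$ both have norm one. Thus $\|\Pi Z\|\le2r/\sigma_K(Z)+t$. ∎

## Appendix C: Proof of Theorem 1

By (1), every partition satisfies

$$\sigma_K(R)\sqrt{F(\mathcal C;Q)}\le\sqrt{F(\mathcal C;V_{\sf o})}\le\|R\|\sqrt{F(\mathcal C;Q)}.$$

Combining this with Lemma 1 for $Z=Q$ and $\widehat Z=\widehat Q$ gives (5).

For (6), we may assume $t:=\kappa\eta_K/\sigma_K(R)\le1$, since $d\le\sqrt K$. By (2) and (3), Proposition 1 applies with $Z=Q$, $S=RM$ and $W=EJ$. Weyl's inequality gives $\rho_{\sf gap}\le\sigma_K(Y)^2\le4\sigma_K(S)^2$. Hence $\|\Pi Q\|\le3t+16e/\rho_{\sf gap}$, and (6) follows from $d(\widehat Q,Q)\le\sqrt K\|\Pi Q\|$. ∎

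## Appendix D: Proof of Theorem 2

*Extension error.* The eigendecomposition of $L$ shows that

$$\lambda_{K+1}(I-V_KV_K^\top)\preceq L\preceq cI. \tag{10}$$

Since $V_{\sf o}^\top V_{\sf o}+V_{\sf h}^\top V_{\sf h}=I$, we have $\sigma_K(V_{\sf o})^2=1-h^2$. Comparing $K$th smallest eigenvalues in the observed block of (10) gives $\lambda_{K+1}h^2\le\delta$. Adding $(c-\lambda_{K+1})h^2\le c-\lambda_{K+1}$ yields $h^2\le\theta$.

The hidden block of (10) now gives

$$(\lambda_{K+1}-\delta)I\preceq\lambda_{K+1}(1-h^2)I\preceq L_{\sf h,h}\preceq cI,$$

so $\|cI-L_{\sf h,h}\|\le c\theta$. By interlacing, $\|\Lambda_K\|=\lambda_K\le\delta\le c\theta$. The hidden rows of $LV_K=V_K\Lambda_K$ read

$$cV_{\sf h}-A^{\sf norm}_{\sf h,o}V_{\sf o}=(cI-L_{\sf h,h})V_{\sf h}+V_{\sf h}\Lambda_K.$$

Dividing by $c$ and taking norms,

$$\|V_K-TV_{\sf o}\|\le2h\theta. \tag{11}$$

*Proof of (8).* Put $t=\kappa\eta_K$. We always have $\mathcal E\le\sqrt K$ and $h\theta\ge h^3$, so (8) is immediate if $t>1$ or $h^2>1/2$.

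Otherwise $\sigma_K(V_{\sf o})\ge1/\sqrt2$, and $\sigma_K(M)^2\ge\beta/2$ by (3). Proposition 1, applied to $Y=V_{\sf o}M+EJ$, gives

$$\|\Pi V_{\sf o}\|\le t+2\sqrt2\,(t+4e/\beta). \tag{12}$$

We have $\|T\|\le\sqrt2$, because $\|A^{\sf norm}_{\sf h,o}\|\le\|L\|\le c$. The columns of $T\widehat Q\widehat Q^\top V_{\sf o}$ lie in the range of $\widehat V$. By (11) and (12),

$$\begin{aligned}\frac{d(\widehat V,V_K)}{\sqrt K}&\le\|V_K-T\widehat Q\widehat Q^\top V_{\sf o}\|\\&\le\|V_K-TV_{\sf o}\|+\sqrt2\,\|\Pi V_{\sf o}\|\\&\le2h\theta+6t+16e/\beta.\end{aligned}$$

Lemma 1, with $Z=V_K$ and $\widehat Z=\widehat V$, gives (8).

*Proof of (9).* Every observed set satisfies $\rho_{\sf gap}\le\sigma_K(E\mathcal HB)^2\le\beta$, so $\tilde\rho\le\beta$. Since $\delta$ takes finitely many values, the event $\delta\le\tilde\delta$ has probability at least $1-\Delta$. On this event, (9) follows from (8), using $h\le1$ and $0<c-\lambda_K\le c\le2$. ∎
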